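# The approximation threshold of node-disjoint $k$-commodity paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an undirected graph with $k$ terminal pairs, we want as many disjoint paths as possible, each joining the two terminals of a pair. A pair may be served many times. Serving only the best pair gives a $k$-approximation. We prove that this is optimal for openly node-disjoint paths: for every fixed $k\ge2$ and $\epsilon>0$, approximation within $k-\epsilon$ is NP-hard, even if all nonterminal nodes have degree at most three. The same holds for edge-disjoint paths that may not pass through terminals, and for any fixed positive integer weights on the pairs.

It follows that the minimum-cost edge-disjoint $S$-paths problem of Hirai and Pap has approximation threshold exactly $k$ when its weight is a direct sum of $k$ truncated tree metrics, each taking some value at least three. For the classical integer 2-commodity flow problem, where paths may pass through terminals, we obtain the weaker bound $3/2-\epsilon$.

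## 1 Introduction

Let $G$ be an undirected graph with a terminal set $S$. An *$S$-path* joins two distinct terminals, and it is *proper* if no other terminal lies on it. Fix a weight $\mu:\binom S2\to\mathbf Z_+$, and give a path $P$ with ends $s_P,t_P$ the value $\mu(s_P,t_P)$. We study three problems.

- **$\mu$-NDP:** maximize the total value of a set of proper $S$-paths that are *openly node-disjoint*, that is, share no edge and no nonterminal node.
- **$\mu$-PEDP:** maximize the total value of an edge-disjoint set of proper $S$-paths.
- **$\mu$-EDP:** maximize the total value of an edge-disjoint set of arbitrary $S$-paths.

In the cost version **$\mu$-CEDP** of the last problem, the input includes edge-costs $a:E(G)\to\mathbf Z_+$, and the cost of each path is subtracted from its value.

We say that $\mu$ *contains $k$ independent commodities* if there are $2k$ distinct terminals $s_1,t_1,\dots,s_k,t_k$ such that $w_i:=\mu(s_i,t_i)>0$ for all $i$, and $\mu$ vanishes on all other pairs of these terminals. If there are no further terminals, $\mu$ is a *$k$-commodity weight*. For such a weight, one can solve a single-commodity flow problem for each pair and keep the best answer. This is a $k$-approximation for each of the four problems.

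Hirai and Pap [13] proved that $\mu$-CEDP is solvable in polynomial time if $\mu$ is a *truncated tree metric*, that is, the distance function of a family of balls in a tree. They also proved that $\mu$-EDP is NP-hard for every other $\mu$. They then asked how well the hard cases can be approximated, and in particular whether the factor 2 can be beaten for two commodities [13, Section 6.3]. There is reason for hope, since the fractional edge-capacitated problem with two commodities has a half-integral optimum [14], and an integral one in the Eulerian case [20].

Our main result is that, for proper paths, the trivial algorithm cannot be improved for any $k$.

**Theorem 1.1.** *Suppose that $\mu$ contains $k\ge2$ independent commodities, and let $\epsilon>0$. Then it is NP-hard to approximate $\mu$-NDP or $\mu$-PEDP within a factor of $k-\epsilon$, even in graphs whose nonterminal nodes have degree at most three.*

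Say that a problem has *threshold* $k$ if it has a polynomial time $k$-approximation and is NP-hard to approximate within $k-\epsilon$ for every $\epsilon>0$. Thus $\mu$-NDP and $\mu$-PEDP have threshold $k$ for every $k$-commodity weight.

**Sums of tractable weights.** A weight $\mu$ is the *direct sum* of $\mu_1,\dots,\mu_k$ if these are its restrictions to the parts of a partition of $S$, and $\mu$ vanishes between different parts. For direct sums, the algorithm of [13] is also optimal as an approximation algorithm.

**Corollary 1.2.** *Let $\mu$ be a direct sum of $k\ge2$ truncated tree metrics, each of which takes some value at least three. Then $\mu$-CEDP has threshold $k$.*

**Paths through terminals.** The question in [13] is posed for $\mu$-EDP, where a path of one commodity may run through a terminal of another. We do not settle this version, but we confine the answer to the interval $[3/2,2]$.

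**Theorem 1.3.** *Let $\mu$ be the 2-commodity weight with $w_1=w_2=1$. For every $\epsilon>0$, it is NP-hard to approximate $\mu$-EDP, the maximum integer 2-commodity flow problem, within a factor of $3/2-\epsilon$.*

**Relation to earlier hardness results.** Even, Itai and Shamir [8] proved that the exact problem is NP-hard for two commodities. In digraphs, strong inapproximability follows because even the problem of finding two disjoint paths is NP-hard [11, 12]. This route is closed in undirected graphs, where any fixed number of paths can be routed in polynomial time [19]. See Marx and Wollan [17] for the parameterized complexity of restricted demand patterns.

For undirected graphs with an unbounded number of pairs, polylogarithmic inapproximability was proved in [1, 2], and almost polynomial inapproximability by Chuzhoy, Kim and Nimavat [6, 7], under assumptions stronger than P $\ne$ NP. Chekuri, Naves, Poremba and Shepherd [5] transferred the latter bound to uncrossed fractional multiflows. In all these reductions the number of pairs grows with the instance. We know of no earlier bound for fixed $k$ that is linear in $k$, or that is close to 2 for $k=2$.

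**Sources of the method.** We start from the independent set instances of Feige et al. [10]. The use of large girth and total capacity to discard unintended routes comes from [1, 2]. Our periodic arrangements of commodities at widely separated scales were suggested by the words without long common subsequences of Bukh and Ma [4]. The maps between trees in Section 4.3 come from folding parallel edges, as in Stallings [21]. The new step is to sort the commodities in many stages, and to show that most paths that get sorted must follow these stages along the intended routes.

**Organization.** Section 2 states a gap theorem and explains the idea of its proof. Section 3 collects four lemmas, and Section 4 proves the gap theorem. Section 5 derives the results above from it. Section 6 lists open problems.

**Notation.** The maximum size of an independent set in a graph $H$ is $\operatorname{stab}(H)$. Distance in a tree is denoted by $d$. The *branches* at a node $z$ of a tree are the components left by deleting $z$. A walk is *reduced* if it never traverses an edge and then immediately returns along it.

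## 2 High-level idea for the proof of Theorem 1.1

### 2.1 A gap problem for mixed paths

Let $p\ge2$, and call $0,\dots,p-1$ *colors*. A *$p$-network* is a graph with $N$ *hubs* and, for each color, $N$ *sinks* of that color, such that:

- each hub has degree $p$, and its edges are labeled by the $p$ different colors;
- each sink has degree one, and every node other than the hubs and sinks has degree at most three;
- the hubs and sinks together form an independent set.

A *full routing* consists of $pN$ paths, one for each hub and each color $i$. The path leaves the hub by its edge of color $i$ and ends at a sink of color $i$. The paths must be node-disjoint, except that paths from the same hub share that hub.

A *mixed path* is a path that contains a hub and joins two sinks of different colors. A full routing contains $N$ node-disjoint mixed paths.

**Theorem 2.1 (Gap Theorem).** *For every $p\ge2$ and $0<\epsilon<1$, it is NP-hard to distinguish $p$-networks that have a full routing from $p$-networks in which every node-disjoint family of mixed paths has at most $\epsilon N$ members.*

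In the second case, almost every hub can serve only one color. This is the source of the factor $k$.

### 2.2 Sorting in stages

The rest of this section is informal. Take a wide bundle of parallel paths whose colors read $0,1,\dots,p-1,0,1,\dots$. We sort it in $\Lambda$ stages. Stage $\lambda$ rearranges monochromatic blocks of width $b^\lambda$ into blocks of width $b^{\lambda+1}$, where $b$ is a very large constant. At much coarser scales this stage looks planar. At much finer scales it moves neighboring paths together. So it is useful at one scale only, and no other stage can replace it.

For each node of a graph $H$ we build a *track* consisting of all $\Lambda$ stages. The tracks of adjacent nodes cross many times, each time inside a planar piece, so two wide bundles cannot pass through the same crossing. An independent set of $H$ then provides tracks that can be used together.

### 2.3 Outline

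A path may turn from one track into another, go backward, or wind around other paths. To control this, we regard a mixed path as a tripod whose feet are its two sinks and a hub. At each scale $\lambda$ the tripod has a center in a covering tree. We prove three statements.

(A) For most mixed paths, the center at scale $\lambda$ lies at a copy of stage $\lambda$, for every $\lambda$ (Lemma 4.2).

(B) The total movement of the center over all scales is at most the length of the path (Lemma 4.3).

(C) Two paths that pass straight through a crossing on different tracks must intersect when all stages are drawn flat (Lemma 4.5).

We arrange that copies of nearby stages are close to each other only along a track. Then (A) and (B) force long straight runs, and (C) turns many such runs into a large independent set of $H$.

## 3 Preliminaries

### 3.1 Independent sets

We use the following consequence of the PCP theorem [3] and the parallel repetition theorem [18], in the bounded-occurrence form of [9]. For every $\eta_0>0$, it is NP-hard to decide whether a system of two-variable constraints is satisfiable or no assignment satisfies more than an $\eta_0$ fraction of the constraints. This holds with the alphabet size and the number of constraints on each variable bounded in terms of $\eta_0$.

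**Lemma 3.1** (see [10]). *For every $\eta_0>0$ there is an integer $R\ge2$ such that the following is NP-hard. Given a graph $H$ of maximum degree less than $R$, and a partition of $V(H)$ into $n$ cliques, distinguish $\operatorname{stab}(H)=n$ from $\operatorname{stab}(H)\le\eta_0n$.*

*Proof.* Take a node for each constraint and each assignment of its two variables that satisfies it. Join two nodes if they disagree on a common variable. The nodes of one constraint form a clique, and the degrees are bounded. Moreover $\operatorname{stab}(H)$ is the maximum number of constraints that can be satisfied together. $\square$

### 3.2 A crossing pattern of large girth

For integers $m,D$, put $\Lambda=mD$. We call $0,\dots,\Lambda$ *positions*, and we call the sets
$$I_x=\{xD,\dots,xD+D-1\}\qquad(0\le x<m)$$
*sections*.

**Lemma 3.2.** *For every integer $h\ge1$ and every $0<\eta<1$ there is $D\ge2$ with the following property. For every $g$ and all sufficiently large $m$, there is a matching $F$ on the positions, with a type in $\{1,\dots,h\}$ assigned to each edge, such that:*

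1. *every matched position $\alpha$ satisfies $g<\alpha<\Lambda-g$;*
2. *the graph $Q$, obtained from the path $0,1,\dots,\Lambda$ by identifying the two ends of each edge of $F$, has no cycle of length at most $2g$, where loops and pairs of parallel edges count as cycles;*
3. *for every type $\gamma$ and all $X,Y\subseteq\{0,\dots,m-1\}$ of size at least $\eta m$, some edge of type $\gamma$ joins $\bigcup_{x\in X}I_x$ to $\bigcup_{y\in Y}I_y$.*

*Proof.* Choose an integer $e$ with $(1-\eta/2)^{e\eta/2}\le1/8$, and put $D=2he$. Label the positions of each section by the triples $(\gamma,j,\pm)$ with $1\le\gamma\le h$ and $1\le j\le e$. Take independent uniformly random permutations $\pi_{\gamma,j}$ of $\{0,\dots,m-1\}$. Let $F_0$ join position $(\gamma,j,+)$ of $I_x$ to position $(\gamma,j,-)$ of $I_{\pi_{\gamma,j}(x)}$, by an edge of type $\gamma$.

If $|X|,|Y|\ge\eta m/2$, one permutation maps $X$ outside $Y$ with probability at most $(1-\eta/2)^{\eta m/2}$. So, except with probability at most $h\,4^m8^{-m}$, the matching $F_0$ satisfies (3) with $\eta/2$ in place of $\eta$.

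Next consider the cycles of length at most $4g$ in the union of $F_0$ and the path $0,\dots,\Lambda$. Such a cycle alternates between $j\ge1$ edges of $F_0$ and $j$ subpaths. It is determined by the starting positions and signed lengths of these subpaths. Any $j$ prescribed pairs belong to $F_0$ with probability at most $(m-j)^{-j}$. Hence the expected number of these cycles is at most
$$\sum_{j=1}^{4g}\Big(\frac{(\Lambda+1)(8g+1)}{m-j}\Big)^j,$$
which stays bounded as $m\to\infty$.

Delete one edge of $F_0$ from each of these cycles, and delete all edges that violate (1). Let $F$ be the result. For large $m$, with positive probability, $F_0$ has the stronger form of (3) and the deleted edges meet at most $\eta m/2$ sections. Then (3) holds for $F$, because we may remove those sections from $X$ and $Y$. Finally, a cycle of length at most $2g$ in $Q$ would give a cycle of length at most $4g$ before the identification. This proves (2). $\square$

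### 3.3 Trees and ribbon graphs

The *center* of three nodes of a tree is the unique node that lies on all three paths between them. A node is an *$r$-fork* if at least three of its branches have at least $r$ nodes each.

**Lemma 3.3.**

1. *If $c$ is the center of $x_1,x_2,x_3$, then every node $u$ satisfies $\sum_i d(u,x_i)\ge d(u,c)+\sum_i d(c,x_i)$.*
2. *A tree with at most $K$ edges has at most $K/r$ $r$-forks.*

*Proof.* (1) At least two of the paths from $u$ to the $x_i$ pass through $c$. Apply the triangle inequality to the third.

(2) Root the tree. The nodes with at least $r$ descendants, counting the node itself, form a subtree with at most $(K+1)/r$ leaves. Every $r$-fork has at least two children in this subtree. So, if there is an $r$-fork, their number is at most $(K+1)/r-1$. $\square$

A *ribbon graph* is a graph with a cyclic order of the edge-ends at each node. Its *surface* has a disc for each node and an untwisted band for each edge, attached clockwise in the given order. The universal cover of a connected ribbon graph is a tree with the inherited cyclic orders. Walks in the graph and curves in its surface lift to this tree and its surface. A lift can be translated so that a chosen node becomes any other node over the same node of the graph.

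We need only the following elementary topological facts.

> (3.1) The surface of a finite ribbon tree is a closed disc. For any node $z$, the branches at $z$ occupy disjoint arcs of the boundary circle, in the cyclic order at $z$. Two curves in a closed disc whose ends alternate on the boundary intersect.

**Lemma 3.4.** *For every $h$ there is a graph of maximum degree three, drawn without crossings in a disc, with $h$ nodes of degree one (ports) on the boundary, such that any noncrossing set of disjoint pairs of ports can be joined by node-disjoint paths.*

*Proof.* Take an $h\times h$ grid and attach port $i$ to the top of column $i$. Route a pair $i<j$ down column $i$ to row $j-i$, along this row, and up column $j$. Noncrossing pairs receive disjoint paths. Finally, replace each node of degree four by a 4-cycle. $\square$

## 4 Hardness of packing mixed paths

In this section we prove Theorem 2.1. Put $\delta=\epsilon/p$. Take $R$ from Lemma 3.1 with $\eta_0=\delta/16$. Take $D$ from Lemma 3.2 with $h=2R$ and $\eta=\delta/(16R)$. Put
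$$C=\lceil 8R/\delta\rceil,\qquad r=16CD,\qquad g=20Cr. \tag{4.1}$$
Fix $m\ge32g$ and a matching $F$ as in Lemma 3.2, and put
$$\Lambda=mD,\qquad K=C\Lambda,\qquad b=\lceil16R\Lambda^2Kp/\delta\rceil,\qquad W=pb^{\Lambda+1}. \tag{4.2}$$
All these objects depend only on $p$ and $\epsilon$.

Let $H$ be an instance of Lemma 3.1, with $n$ cliques. Each clique has at most $R$ nodes. Greedily give each edge of $H$ one of $2R$ types, so that edges with a common end have different types.

### 4.1 Construction

**The skeleton.** We first define a ribbon graph $M$, whose nodes and edges we call *sites* and *cables*. Cables have a direction, which serves only for numbering.

For each $v\in V(H)$ take a path $(v,0),\dots,(v,\Lambda)$, the *track* of $v$. The cable from $(v,\lambda)$ to $(v,\lambda+1)$ has *level* $\lambda$. Then make the following changes.

- Whenever $\alpha\beta\in F$ and $vw\in E(H)$ have the same type, identify $(v,\alpha)$ with $(w,\beta)$, and $(v,\beta)$ with $(w,\alpha)$. The resulting sites are *crossings*. No site is identified twice. In the cyclic order at a crossing, the cables of the two tracks alternate.
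- For each clique $U$ of the partition, identify all $(v,0)$ with $v\in U$ into one *start site*. Add a *source cable* from a new *source leaf* to this site.
- Likewise, identify all $(v,\Lambda)$ with $v\in U$ into one *end site*. Add $pb$ *sink cables*, numbered $0,\dots,pb-1$, from this site to $pb$ new *sink leaves*. These cables appear consecutively, in clockwise order.

The remaining cyclic orders are arbitrary.

**Lemma 4.1.** *Let $g<\alpha<\beta\le\alpha+g$ and $\alpha<\Lambda-g$. A reduced walk in $M$ of length at most $g$ from $(v,\alpha)$ to $(w,\beta)$ is the walk $(v,\alpha),(v,\alpha+1),\dots,(v,\beta)$ along the track of $v$.*

*Proof.* By Lemma 3.2 (1), the walk cannot reach a start site or an end site. At every other site of a track, the incident cables have distinct levels. So the map $(u,\lambda)\mapsto\lambda$ sends the walk to a reduced walk in $Q$ from $\alpha$ to $\beta$.

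The walk $\alpha,\alpha+1,\dots,\beta$ in $Q$ is also reduced and has length at most $g$. By Lemma 3.2 (2), the two walks coincide. Thus the cables of the given walk have levels $\alpha,\dots,\beta-1$ in this order, and so they stay on the track of $v$. $\square$

**The network.** We now build $G$. Each track cable and each source cable has $W$ ports at either end, numbered $0,\dots,W-1$. Clockwise around a site, the port numbers increase along an outgoing cable and decrease along an incoming one. The sink cables of an end site are numbered together as one outgoing cable, so that sink cable $j$ has the ports $jb^\Lambda,\dots,(j+1)b^\Lambda-1$ at either end.

Each cable is replaced by edges, called *wires*, that match the ports at its tail to the ports at its head. In source and sink cables, port $i$ is joined to port $i$. In a cable of level $\lambda$, the wires are
$$(jpb+up+c)\,b^\lambda+t\ \longmapsto\ (jpb+cb+u)\,b^\lambda+t, \tag{4.3}$$
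where $0\le j<W/(pb^{\lambda+1})$, $0\le u<b$, $0\le c<p$ and $0\le t<b^\lambda$.

The wires with the same $(j,u,c)$ form a *block*, and those with the same $j$ form a *window*. The map (4.3) has three properties:

- it translates each block, which has $b^\lambda$ wires;
- it maps the $pb^{\lambda+1}$ ports of each window onto themselves;
- if it maps $i$ to $i'$, then $\lfloor i/b^\lambda\rfloor\equiv\lfloor i'/b^{\lambda+1}\rfloor \pmod p$.

In each site other than a leaf, connect the ports by the graph of Lemma 3.4. In each source leaf, add $W/p$ hubs on the boundary of the surface. The $j$th hub is joined to the ports $jp+c$ for $0\le c<p$, by an edge of color $c$. The ports in the leaf of sink cable $j$ are sinks of color $j \bmod p$. We draw them too on the boundary of the surface.

The result is a $p$-network $G$ with $N=nW/p$, and it can be built in polynomial time. The number of wires is at most
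$$(R\Lambda+2)nW\le2R\Lambda nW. \tag{4.4}$$

### 4.2 Completeness

Suppose that $H$ has an independent set with one node in each clique. The tracks of these nodes are pairwise disjoint. Start a path at every hub edge, and send it along the chosen track of its clique. At each start site, track site and end site, join incoming port $i$ to outgoing port $i$. These pairs are noncrossing, so Lemma 3.4 applies.

By the third property of (4.3), a path of color $c$ reaches position $\lambda$ at a port $i$ with $\lfloor i/b^\lambda\rfloor\equiv c\pmod p$. For $\lambda=\Lambda$, this means that it ends at a sink of color $c$. So $G$ has a full routing.

### 4.3 Centers

For the rest of Section 4, let $\mathcal Z$ be a node-disjoint family of more than $\epsilon N=\delta nW$ mixed paths. We will show that $\operatorname{stab}(H)>\delta n/16$.

By (4.4), at most $2RnW/C\le\delta nW/4$ members of $\mathcal Z$ have more than $K$ wires. Remove them from $\mathcal Z$. On each remaining path mark one hub. This hub and the two ends are the *feet* of the path.

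For $0\le\lambda\le\Lambda$, obtain a ribbon graph $M_\lambda$ from $M$ by splitting every cable of level at least $\lambda$ into its blocks. The blocks become parallel edges, ordered at each end according to their ports. In particular $M_\Lambda=M$. Let $\Sigma_\lambda$ be the surface of $M_\lambda$.

Draw $G$ in $\Sigma_\lambda$, with the wires as straight segments in their bands. Two edges of $G$ cross only if they are wires in one window of a cable of level less than $\lambda$. Such a window has at most $pb^\lambda$ wires. Therefore:

> (4.5) In $\Sigma_\lambda$, each member of $\mathcal Z$ meets at most $Kpb^\lambda$ members of $\mathcal Z$, itself included.

A path $Z\in\mathcal Z$ defines a walk of length at most $K$ in $M_\lambda$. Lift this walk to the universal cover of its component. The feet of $Z$ lie in three different leaves of $M_\lambda$, so their lifts lie in three different leaves of the cover. Let $c_\lambda(Z)$ be the center of these three leaves. It lies on the lifted walk, and the three feet lie in three different branches at it.

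Call $Z$ *regular* if, for every $0\le\lambda<\Lambda$, the node $c_\lambda(Z)$ lies over an end of a cable of level $\lambda$.

**Lemma 4.2.** *More than $\delta nW/2$ members of $\mathcal Z$ are regular.*

*Proof.* Fix $\lambda<\Lambda$. At each site, cut the cyclic order of the edge-ends of $M_\lambda$ into a linear order. The feet of $Z$ determine three edge-ends at the site under $c_\lambda(Z)$. Assign $Z$ to the middle one.

We claim that two paths $Z,Z'$ assigned to the same edge-end meet in $\Sigma_\lambda$. Translate their lifts so that the centers coincide, and take a finite subtree containing both lifted walks. By (3.1), the boundary of its surface can be ordered linearly so that the branches at the common center appear in the chosen order. Write $x_1<x_2<x_3$ for the feet of $Z$, and $x'_1<x'_2<x'_3$ for those of $Z'$.

The points $x_2$ and $x'_2$ are distinct and lie in the same branch. By symmetry assume $x_2<x'_2$. Since $x'_1$ lies in an earlier branch and $x_3$ in a later one,
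$$x'_1<x_2<x'_2<x_3.$$
So the part of $Z$ between $x_2$ and $x_3$ meets the part of $Z'$ between $x'_1$ and $x'_2$. This proves the claim. By (4.5), at most $Kpb^\lambda$ paths are assigned to any one edge-end.

Next we count the edges of $M_\lambda$ that do not come from cables of level $\lambda$. Each other track cable gives at most $W/b^{\lambda+1}$ edges. The same bound holds for a source cable, and for the $pb=W/b^\Lambda$ sink cables of one clique together. So there are at most $2R\Lambda nW/b^{\lambda+1}$ such edges.

A path that fails the condition for regularity at $\lambda$ is assigned to an end of one of these edges. The number of such paths is therefore at most
$$\frac{4R\Lambda nW}{b^{\lambda+1}}\cdot Kpb^\lambda=\frac{4R\Lambda Kp}{b}\,nW\le\frac{\delta nW}{4\Lambda}.$$
Sum over $\lambda$, and recall that $|\mathcal Z|>3\delta nW/4$. $\square$

Merging the blocks of each cable of level $\lambda$ gives a graph map $M_\lambda\to M_{\lambda+1}$. It fixes all sites, and it sends the walk of $Z$ to the walk of $Z$. Hence it lifts to a map $f_\lambda$ between the covering trees that sends the lifted walk to the lifted walk. This map does not increase distances.

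Let $z_\lambda$ be the image of $c_\lambda(Z)$ under $f_{\Lambda-1}\circ\dots\circ f_\lambda$, with $z_\Lambda=c_\Lambda(Z)$. Let $\tau(Z)$ be the subtree of the cover of $M$ traversed by the lifted walk. It has at most $K$ edges and contains every $z_\lambda$.

**Lemma 4.3.** $\displaystyle\sum_{\lambda=0}^{\Lambda-1}d(z_\lambda,z_{\lambda+1})\le K.$

*Proof.* Write $c_\lambda=c_\lambda(Z)$, and let $\ell_\lambda$ be the sum of the distances from $c_\lambda$ to the three leaves containing the feet. These three paths are edge-disjoint and are covered by the lifted walk, so $\ell_\lambda\le K$.

The distances from $f_\lambda(c_\lambda)$ to the corresponding leaves in the next tree sum to at most $\ell_\lambda$. Lemma 3.3 (1) gives
$$d(z_\lambda,z_{\lambda+1})\le d(f_\lambda(c_\lambda),c_{\lambda+1})\le\ell_\lambda-\ell_{\lambda+1}.$$
The sum telescopes. $\square$

### 4.4 Straight passages

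Let $0<\alpha<\Lambda$. We say that $Z$ *passes straight through* $(v,\alpha)$ if $\tau(Z)$ has a node over this site at which

- the two branches of $\tau(Z)$ in the directions of the track of $v$ have at least $r$ nodes each, and
- every other branch of $\tau(Z)$ has fewer than $r$ nodes.

We say that $Z$ *runs along* $(v,I_x)$, where $1\le x<m$, if it passes straight through $(v,\alpha)$ for every $\alpha\in I_x$.

**Lemma 4.4.** *Every regular path runs along at least $m/2$ pairs $(v,I_x)$.*

*Proof.* For $0\le x<m$, put $\alpha_x=xD-r-1$ and $\beta_x=xD+D+r$. We discard indices $x$ in three steps.

First discard $x$ if $\alpha_x\le g$ or $\beta_x\ge\Lambda-g$. This removes at most $2g+2\le m/8$ indices.

Next discard $x$ if $d(z_{\alpha_x},z_{\beta_x})>g$. Each $\lambda$ satisfies $\alpha_x\le\lambda<\beta_x$ for at most $2r/D+3\le5r/D$ indices $x$. By Lemma 4.3, the sum of the distances $d(z_{\alpha_x},z_{\beta_x})$ is at most $5rK/D=gm/4$. So this step removes at most $m/4$ indices.

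Consider a remaining index $x$. By regularity, $z_{\alpha_x}$ lies over a site with position $\alpha_x$ or $\alpha_x+1$, and $z_{\beta_x}$ lies over a site with position $\beta_x$ or $\beta_x+1$. These positions differ by at most $D+2r+2\le g$. The path in $\tau(Z)$ between the two nodes projects to a reduced walk in $M$ of length at most $g$. By Lemma 4.1, this walk follows the track of a single node $v$. It covers all positions in $I_x$, and at least $r$ further positions on either side.

Finally discard $x$ if one of the $D$ nodes of this path that correspond to positions in $I_x$ is an $r$-fork of $\tau(Z)$. A site has at most two positions, so each $r$-fork removes at most two indices. By Lemma 3.3 (2), this step removes at most $2K/r=m/8$ indices.

At least $m/2$ indices remain, and for each of them $Z$ runs along $(v,I_x)$. $\square$

**Lemma 4.5.** *Let $(v,\alpha)=(w,\beta)$ be a crossing, where $v\ne w$. If $Z$ passes straight through $(v,\alpha)$ and $Z'$ passes straight through $(w,\beta)$, then $Z$ and $Z'$ meet in $\Sigma_\Lambda$.*

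*Proof.* Translate the lifts so that the two nodes given by the definition coincide. Number the four branches of the cover at this node cyclically, so that branches 1 and 3 are in the directions of the track of $v$.

In each of branches 1 and 3, the tree $\tau(Z)$ has at least $r$ nodes and $\tau(Z')$ has fewer. So these branches contain nodes $u_1,u_3$ of $\tau(Z)$ that are not in $\tau(Z')$. Likewise, branches 2 and 4 contain nodes $u_2,u_4$ of $\tau(Z')$ that are not in $\tau(Z)$.

Take a part of the lifted curve $Z$ from the disc of $u_1$ to the disc of $u_3$. Extend it inside these two discs to the boundary of the surface. Do the same for $Z'$ with $u_2$ and $u_4$. The ends of the two curves alternate, so the curves intersect by (3.1). Neither curve enters a disc in which the other was extended. Hence the intersection lies on the lifts of $Z$ and $Z'$. $\square$

### 4.5 Soundness

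Call a pair $(v,I_x)$ *heavy* if at least $\delta W/(8R)$ regular paths run along it. At most $W$ paths run along any pair, because each of them uses a wire of the cable of level $xD$ on the track of $v$.

By Lemmas 4.2 and 4.4, there are more than $\delta nmW/4$ incidences between regular paths and the pairs along which they run. There are at most $Rnm$ pairs, so those that are not heavy account for at most $\delta nmW/8$ incidences. Hence more than $\delta nm/8$ pairs are heavy.

Let $J$ be the set of nodes $v\in V(H)$ that belong to at least $\eta m$ heavy pairs. The nodes outside $J$ belong to at most $Rn\cdot\eta m=\delta nm/16$ heavy pairs in total. Therefore
$$|J|>\delta n/16.$$

We claim that $J$ is independent. Suppose that $v,w\in J$ are adjacent. By Lemma 3.2 (3), applied to the type of $vw$, there are heavy pairs $(v,I_x)$ and $(w,I_y)$, and an edge $\alpha\beta\in F$ of that type with $\alpha\in I_x$ and $\beta\in I_y$. Then $(v,\alpha)=(w,\beta)$ is a crossing.

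Fix a path $Z'$ that runs along $(w,I_y)$. By Lemma 4.5, every path that runs along $(v,I_x)$ meets $Z'$ in $\Sigma_\Lambda$. Now (4.5) gives
$$\frac{\delta W}{8R}\le Kpb^\Lambda=\frac{KW}{b},$$
which contradicts the choice of $b$ in (4.2).

Thus $\operatorname{stab}(H)>\delta n/16=\eta_0n$. Together with Lemma 3.1 and Section 4.2, this proves Theorem 2.1. $\square$

## 5 Inapproximability

Given a $p$-network $G$ and an assignment of its colors to $k$ commodities, we define a graph $G'$. Add new nodes $s_1,\dots,s_k$. Move each hub edge from its hub to $s_i$, where $i$ is the commodity of its color, and delete the hubs. Identify all sinks whose color belongs to commodity $i$ into one node $t_i$. Any further terminals of $S$ are added as isolated nodes.

No two terminals of $G'$ are adjacent, and all nonterminal nodes have degree at most three. Consequently, proper $S$-paths in $G'$ are edge-disjoint if and only if they are openly node-disjoint.

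### 5.1 Proof of Theorem 1.1

We may assume $\epsilon<1$. Put $L=w_1\cdots w_k$ and $p=\sum_iL/w_i$. Assign $L/w_i$ colors to commodity $i$, and apply Theorem 2.1 with a parameter $\epsilon'<\epsilon/k^2$.

A full routing of $G$ gives a solution in $G'$ of value $kLN$.

Suppose instead that $G$ has at most $\epsilon'N$ node-disjoint mixed paths. Take any solution in $G'$ and delete its paths of value zero. In $G$, the remaining paths go from hubs to sinks, and they are node-disjoint except for common starting hubs.

If two paths from one hub end at sinks of different colors, their union is a mixed path. Mixed paths obtained in this way from different hubs are node-disjoint. So this happens at no more than $\epsilon'N$ hubs, and each of them contributes at most $kL$ to the value.

At any other hub, all paths belong to one commodity $i$. There are at most $L/w_i$ of them, so they contribute at most $L$. The total value is at most $(1+k\epsilon')LN$, and
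$$\frac{k}{1+k\epsilon'}\ge k-k^2\epsilon'>k-\epsilon.\qquad\square$$

### 5.2 Proof of Corollary 1.2

For each summand $\mu_i$, solve $\mu_i$-CEDP by the algorithm of [13], treating the terminals of the other summands as nonterminal nodes. Return the best of the $k$ solutions. After its paths of nonpositive profit are deleted, an optimal solution of $\mu$-CEDP splits into $k$ solutions of these problems. So this is a $k$-approximation.

For the lower bound, choose in the $i$th summand a pair $s_i,t_i$ with $w_i=\mu(s_i,t_i)\ge3$. Take the graph $G'$ of Section 5.1 for $k$ commodities of unit weight. Give cost 1 to the edges at $s_i$, cost $w_i-2$ to the edges at $t_i$, and cost 0 to all other edges.

A proper $(s_i,t_i)$-path has profit 1. An $(s_i,t_i)$-path through another terminal pays at least 2 more, so its profit is negative. Every other $S$-path has value zero. Hence the optimum equals that of the unit-weight instance of Theorem 1.1. $\square$

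### 5.3 Proof of Theorem 1.3

Apply Theorem 2.1 with $p=2$ and a small parameter $\epsilon'$. Assign one color to each commodity. A full routing gives $2N$ paths in $G'$.

Suppose that $G$ has at most $\epsilon'N$ node-disjoint mixed paths. Take an edge-disjoint family of $(s_1,t_1)$-paths and $(s_2,t_2)$-paths in $G'$, and cut them at all terminals. The resulting *segments* are openly node-disjoint. Call a segment

- *direct* if it joins $s_i$ to $t_i$ for some $i$;
- *cross* if it joins $s_1$ to $t_2$, or $s_2$ to $t_1$;
- a *source segment* if it joins $s_1$ to $s_2$;
- a *sink segment* if it joins $t_1$ to $t_2$.

Let $n_0$ be the number of paths that contain a direct segment. Every other path consists of a cross segment and either a source segment or a sink segment. Let $n_1$ and $n_2$ be the numbers of paths of these two kinds. Counting the edges at $t_1$ and $t_2$ gives
$$n_0+n_1+3n_2\le2N. \tag{5.1}$$

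Now view the direct segments and the source segments in $G$. Since hubs have degree two, the components of their union are paths and cycles. A component with $h$ hubs has at most $h$ segments, unless it is a path made of $h-1$ source segments and two direct ones.

In that case, the source segments use $h-1$ hub edges of each color. The two direct segments therefore start with different colors, and so they end at sinks of different colors. Such a component is a mixed path, and there are at most $\epsilon'N$ of them. It follows that
$$n_0+n_1\le(1+\epsilon')N. \tag{5.2}$$

Adding (5.1) to twice (5.2), we get $n_0+n_1+n_2\le(4+2\epsilon')N/3$. The gap is at least $3/(2+\epsilon')$, which exceeds $3/2-\epsilon$ for small $\epsilon'$. $\square$

## 6 Concluding remarks

### 6.1 Paths through terminals

The threshold of the classical integer 2-commodity flow problem remains open between $3/2$ and $2$. Theorem 2.1 says nothing about a path that first reaches a sink of the wrong color and then corrects this through a terminal. Such paths are limited only by the count (5.1). For the same reason, we do not obtain a bound linear in $k$ for $\mu$-EDP without costs.

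### 6.2 Other terminal weights

Let $\mu$ be a $\{0,1\}$-valued weight whose demand graph is a disjoint union of $k\ge2$ complete multipartite graphs, each with at least one edge. For each component, $\mu$-NDP is Mader's problem [16], which is solvable in polynomial time [15]. By Theorem 1.1, $\mu$-NDP then has threshold $k$. It would be interesting to determine the threshold for every $\mu$. A natural first case is the demand graph that is a path with three edges.

### 6.3 Planar graphs and growing $k$

The wires (4.3) make our graphs nonplanar, and we do not know the threshold for planar graphs. The constant $W$ also grows very quickly with $k$, so the proof does not yield a polynomial inapproximability factor when $k$ is part of the input. A more economical way to enforce the order of the stages would be needed for that.

## References

[1] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang, Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs, *Combinatorica* **30** (2010), 485–520.

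[2] M. Andrews and L. Zhang, Logarithmic hardness of the undirected edge-disjoint paths problem, *Journal of the ACM* **53** (2006), 745–761.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM* **45** (1998), 501–555.

[4] B. Bukh and J. Ma, Longest common subsequences in sets of words, *SIAM Journal on Discrete Mathematics* **28** (2014), 2042–2049.

[5] C. Chekuri, G. Naves, J. Poremba, and F. B. Shepherd, Uncrossed multiflows and applications to disjoint paths, in: *APPROX/RANDOM 2026*; arXiv:2511.00254.

[6] J. Chuzhoy, D. H. K. Kim, and R. Nimavat, New hardness results for routing on disjoint paths, in: *STOC 2017*; arXiv:1611.05429.

[7] J. Chuzhoy, D. H. K. Kim, and R. Nimavat, Almost polynomial hardness of node-disjoint paths in grids, *Theory of Computing* **17** (2021).

[8] S. Even, A. Itai, and A. Shamir, On the complexity of timetable and multicommodity flow problems, *SIAM Journal on Computing* **5** (1976), 691–703.

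[9] U. Feige, A threshold of $\ln n$ for approximating set cover, *Journal of the ACM* **45** (1998), 634–652.

[10] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, Interactive proofs and the hardness of approximating cliques, *Journal of the ACM* **43** (1996), 268–292.

[11] S. Fortune, J. Hopcroft, and J. Wyllie, The directed subgraph homeomorphism problem, *Theoretical Computer Science* **10** (1980), 111–121.

[12] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis, Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems, *Journal of Computer and System Sciences* **67** (2003), 473–496.

[13] H. Hirai and G. Pap, Tree metrics and edge-disjoint $S$-paths, *Mathematical Programming* **147** (2014), 81–123.

[14] T. C. Hu, Multi-commodity network flows, *Operations Research* **11** (1963), 344–360.

[15] L. Lovász, Matroid matching and some applications, *Journal of Combinatorial Theory, Series B* **28** (1980), 208–236.

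[16] W. Mader, Über die Maximalzahl kreuzungsfreier $H$-Wege, *Archiv der Mathematik* **31** (1978/79), 387–402.

[17] D. Marx and P. Wollan, An exact characterization of tractable demand patterns for maximum disjoint path problems, in: *SODA 2015*; arXiv:1411.0871.

[18] R. Raz, A parallel repetition theorem, *SIAM Journal on Computing* **27** (1998), 763–803.

[19] N. Robertson and P. D. Seymour, Graph minors. XIII. The disjoint paths problem, *Journal of Combinatorial Theory, Series B* **63** (1995), 65–110.

[20] B. Rothschild and A. Whinston, On two-commodity network flows, *Operations Research* **14** (1966), 377–387.

[21] J. R. Stallings, Topology of finite graphs, *Inventiones Mathematicae* **71** (1983), 551–565.
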